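# Learning Joins of Path Queries Is as Hard as Learning Boolean Formulas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the interactive learning of graph queries that join several path queries. The learner may ask for the label of any node of any graph, and may submit a candidate query to obtain a counterexample. With such questions, deterministic automata are learnable in polynomial time, and so are tree-shaped conjunctive queries. We show that these two results cannot be combined. Fix an alphabet with at least two labels and *any* regular language $L$ with at least two words, for instance $tram+bus$. Consider the tree-shaped patterns whose edges, oriented either way, carry single labels or $L$. We prove that they are as hard to predict with membership queries as Boolean formulas. Under standard cryptographic assumptions, they therefore have no polynomial-time learner whose hypotheses can be evaluated in polynomial time. Under the same assumptions this gives a dichotomy: a finite set of nonempty path atoms can be added to tree-shaped conjunctive queries without losing learnability iff each atom is a single word. We also prove the same hardness for patterns that navigate only forward and use one transitive closure. This covers the XPath fragment with child, descendant, wildcard and filters.

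## 1. INTRODUCTION

Bonifati, Ciucanu and Lemay [5] proposed to help non-expert users of graph databases by learning their queries from labeled nodes. They considered *path queries*, which select the nodes having an outgoing path in a given regular language. Queries in practice also join such paths into patterns.

As an example, take a graph whose nodes are the neighborhoods of a city, with edges labeled *tram*, *bus*, *cinema* and *restaurant*. A user looks for the neighborhoods from which one ride leads to a place that has a cinema and is itself one ride from a restaurant. Her query is

$$\langle tram+bus\rangle\big(\langle cinema\rangle\top\ \wedge\ \langle tram+bus\rangle^{-}\langle restaurant\rangle\top\big),$$

where $\langle K\rangle$ follows a path in the language $K$ and $\langle K\rangle^-$ follows one backward.

There is reason to hope that such queries can be learned by questioning the user. Automata can be learned in this way [1], and so can conjunctive queries [14, 15]. If $tram+bus$ were replaced by $tram$, the query above would be conjunctive. Moreover, the regular expressions found in query logs are mostly very simple [6], so a learner for a small fixed set of expressions would already be useful.

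We prove that even the single expression $tram+bus$ is too much. Our main contributions are the following:

- Let the alphabet have at least two labels, and let $L$ be a regular language with at least two words. Tree-shaped patterns over single labels and $L$ are as hard to predict with membership queries as Boolean formulas (Theorem 4.4). The language $L$ is fixed and known to the learner, and it may occur many times in a pattern.
- We derive a dichotomy for finite sets of path atoms over such alphabets (Corollary 4.5). If, for instance, factoring Blum integers is hard, then the only learnable case is that of conjunctive queries.
- We prove the same hardness without backward navigation, over the labels $a,b$ and the single atom $a^+$ (Theorem 5.2). The result carries over to XPath tree patterns (Corollary 5.3).

The reductions are unconditional. The resulting lower bounds need the cryptographic assumption, and they apply to every representation of hypotheses that can be evaluated in polynomial time, including the patterns themselves.

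The idea is as follows. A conjunctive query is learned by taking a positive example apart and observing which parts matter. Our goal queries make this useless. They contain a subpattern $\gamma$ that evaluates a secret formula. Whenever $\gamma$ is matched on a malformed input, the query has a second match in which $\gamma$ falls on a structure that satisfies it for every formula. Which second match exists depends on the word chosen for one occurrence of $L$. This dependence keeps $\gamma$ from being redundant on well-formed inputs.

**Organization.** Section 2 defines the queries. Section 3 presents the learning framework and the encoding of formulas. Section 4 treats an arbitrary path atom, and Section 5 treats forward patterns. Section 6 concludes.

### Related work

Angluin [1] showed that DFAs are learnable from membership and equivalence queries. The same holds for conjunctive queries and their unions [14, 15], and membership queries alone suffice for tree-shaped conjunctive queries [14]. Without membership queries, even path-shaped conjunctive queries are hard to learn [8, 16]. These lower bounds say nothing about our setting, since membership queries remove them.

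Angluin and Kharitonov [3] proved that Boolean formulas, NFAs and unions of DFAs remain cryptographically hard with membership queries. We borrow their strategy of accepting all malformed inputs, so that questions about them reveal nothing. Their classes have a union or an intersection with which to do this. Our patterns have no union, and their one regular language is fixed. Obtaining the same effect from the overlap of a pattern with itself is the main new step.

The learning of XPath fragments has been studied with queries [7] and from examples [13]. Ordered gapped tree patterns without repeated variables are learnable from membership and equivalence queries [4]. We know of no earlier lower bound for the fragment with child, descendant, wildcard and filters when both kinds of query are allowed.

Two of our devices come from Miklau and Suciu's proof that containment in this fragment is coNP-hard [10]. One stores a bit in the length of a descendant edge. The other simulates a union by sliding a pattern along structures that satisfy all of its parts. Containment for graph patterns with simple atoms is classified in [9]. Hard containment does not by itself prevent exact learning, as conjunctive queries show.

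## 2. GRAPH DATABASES AND QUERIES

**Graph databases.** A graph over a finite alphabet $\Sigma$ is a finite directed graph whose edges carry labels from $\Sigma$. A path may be empty or repeat nodes, and it *spells* the sequence of its labels. An *example* is a pair $(G,\nu)$, where $\nu$ is a node of $G$.

**Tree patterns.** Let $\mathcal L$ be a finite set of nonempty regular languages over $\Sigma$, called *path atoms*. The class $\mathrm{TP}(\mathcal L)$ is defined by

$$\varphi ::= \top \mid \varphi\wedge\varphi \mid \langle K\rangle\varphi \mid \langle K\rangle^-\varphi \qquad (K\in\Sigma\cup\mathcal L).$$

A node $\nu$ satisfies $\langle K\rangle\varphi$ if a path spelling a word of $K$ leads from $\nu$ to a node satisfying $\varphi$. It satisfies $\langle K\rangle^-\varphi$ if such a path leads from a node satisfying $\varphi$ to $\nu$. A pattern *selects* the nodes that satisfy it, and a *match* is a choice of witnessing nodes and paths.

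These are the monadic conjunctive regular path queries whose underlying graph is a tree. They can be evaluated bottom-up in polynomial time. The path queries of [5] are the patterns $\langle K\rangle\top$.

A pattern is *forward* if it contains no $\langle K\rangle^-$. Its *size* is its number of symbols. We write $\varphi\models\psi$ if every node of every graph that satisfies $\varphi$ also satisfies $\psi$. For a word $u$, we write $\langle u\rangle$ and $\langle u\rangle^-$ for the corresponding sequences of single-label steps.

**Canonical models.** The *canonical model* of a pattern is the tree obtained by creating a fresh path for each step $\langle K\rangle$ or $\langle K\rangle^-$, spelling a fixed shortest word of $K$. Its root satisfies the pattern. To *attach* it at a node means to identify its root with that node.

**Auxiliary labels.** Our constructions first use additional edge labels, as well as node labels. A node label $P$ is also a pattern, satisfied by the nodes that carry it. We remove all auxiliary labels at the end of each proof.

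## 3. LEARNING FROM INTERACTIONS

We first define the learning problem and the reductions that we use (Section 3.1). We then give the part of the construction shared by both of our theorems (Section 3.2).

### 3.1 Learning framework

The user has a goal query in mind. In a *membership query*, the learner builds an arbitrary example and is told whether the goal selects it. In an *equivalence query*, it submits a hypothesis and receives either a confirmation or a counterexample. This user is more helpful than the one in [5], who labels only the nodes of a given graph.

A class is *exactly learnable* if some learner identifies every goal in time polynomial in the size of the goal and of the largest counterexample seen so far. We allow any representation of hypotheses that can be evaluated in polynomial time. Our lower bounds hold for the following easier task.

**Definition 3.1** *A class is* predictable with membership queries *if there is a randomized algorithm with the following behavior. It receives bounds on the sizes of the goal and of the examples, and a number $\epsilon>0$. It draws labeled examples from an unknown distribution and asks membership queries. It then receives a fresh example from the same distribution and, without further questions, predicts its label. For every goal and distribution, it errs with probability at most $\epsilon$, and it runs in time polynomial in the two bounds and $1/\epsilon$.*

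An exactly learnable class is predictable with membership queries, since equivalence queries can be replaced by tests on random examples [2]. We use the following result.

**Theorem 3.2 (Angluin and Kharitonov [3])** *Suppose that deciding quadratic residuosity, inverting RSA, or factoring Blum integers is intractable. Then Boolean formulas are not predictable with membership queries.*

We put formulas in a fixed shape. Take the complete binary tree of depth $k\geq1$ and call all its nodes *gates*. The top gate $g_0$ has *level* 1 and the leaves have level $k+1$. The inner levels alternate between AND and OR. Let $\mathcal F_{m,k}$ be the set of formulas obtained by assigning to each leaf a literal over $x_1,\dots,x_m$.

Every formula of size $s$ over these variables is equivalent to a member of $\mathcal F_{m,k}$, for some $k=O(\log s)$ that depends only on $s$. To see this, balance the formula [12], push negations to the leaves, and pad with $g=g\wedge g=g\vee g$.

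Our reductions are prediction-preserving in the sense of [3, 11], except that one membership query may be answered by means of several.

**Definition 3.3** *A class of queries* encodes formulas *if, for all $m,k$, it contains queries $q_f$ ($f\in\mathcal F_{m,k}$) of size polynomial in $m$ and $2^k$ such that:*

1. **Examples.** *From $x\in\{0,1\}^m$ one can compute, in time polynomial in $m$ and $2^k$, an example $(G_x,\nu_x)$ such that, for every $f$, the query $q_f$ selects $\nu_x$ iff $f(x)=1$.*
2. **Answers.** *Given any example $(G,\nu)$, one can decide whether $q_f$ selects $\nu$ in time polynomial in $m$, $2^k$ and $|G|$, accessing $f$ only through an oracle for its values.*

**Lemma 3.4** *If a class encodes formulas and is predictable with membership queries, then Boolean formulas are predictable with membership queries.*

PROOF. Run the predictor on the goal $q_f$. Replace each random example $x$, including the final one, by $(G_x,\nu_x)$. Answer membership queries by the second condition. The probability of error is unchanged. ▫

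### 3.2 Evaluating a formula with a pattern

Fix $m$, $k$ and an edge label $e$, and write $\Diamond$ for $\langle e\rangle$. A *bit* is a triple of patterns $(Z,O,A)$, read "zero", "one" and "any", such that $Z\models A$ and $O\models A$.

We assume a bit $(Z_g,O_g,A_g)$ for each gate $g$ and a bit $(Z_i,O_i,A_i)$ for each variable $x_i$. The bit of a gate has the level of that gate, and the bits of variables have level $k+1$. The bits are chosen in Sections 4 and 5, independently of $f$.

Intuitively, a match marks with $O_g$ the gates that it claims to be true, and with $Z_g$ those about which it claims nothing. We define patterns $D_g$, $S_g$ and $V_g(\lambda)$, where $\lambda$ is a pattern. For a leaf $g$, let

$$D_g=Z_g\wedge\bigwedge_i (Z_i\wedge O_i),\qquad V_g(\lambda)=\Diamond(O_g\wedge\lambda).$$

Let $S_g=A_g\wedge O_i$ if $f$ puts $x_i$ on the leaf $g$, and $S_g=A_g\wedge Z_i$ if it puts $\neg x_i$ there. For an inner gate $g$ with children $g',g''$, let

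$$D_g=Z_g\wedge\Diamond D_{g'}\wedge\Diamond D_{g''},\qquad S_g=A_g\wedge\Diamond S_{g'}\wedge\Diamond S_{g''},$$

$$V_g(\lambda)=\begin{cases}\Diamond\big(O_g\wedge V_{g'}(\lambda)\wedge V_{g''}(\lambda)\big)&\text{(AND)},\\[2pt] \Diamond\big(O_g\wedge V_{g'}(\lambda)\wedge\Diamond D_{g''}\big)\wedge\Diamond\big(O_g\wedge\Diamond D_{g'}\wedge V_{g''}(\lambda)\big)&\text{(OR)}.\end{cases}$$

Finally, let

$$\mathit{Pub}=V_{g_0}\Big(\bigwedge_i A_i\Big),\qquad \gamma_f=\mathit{Pub}\wedge\Diamond S_{g_0},\qquad \mathit{All}=\mathit{Pub}\wedge\Diamond D_{g_0}.$$

For $x\in\{0,1\}^m$, let $\lambda_x$ be the conjunction of the $Z_i$ with $x_i=0$ and the $O_i$ with $x_i=1$.

Malformed inputs are detected by the following patterns, called *masks*:

- **(M1)** $\Diamond Z_{g_0}$.
- **(M2)** For an AND gate $g$ of level $t$ and each child $g'$, the pattern $\Diamond^t(O_g\wedge\Diamond Z_{g'})$. For an OR gate $g$ of level $t$, the pattern $\Diamond^t(O_g\wedge\Diamond Z_{g'}\wedge\Diamond Z_{g''})$.
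- **(M3)** For all leaves $g,g'$, possibly equal, and all $i$, the pattern $\Diamond^{k+1}(O_g\wedge Z_i)\wedge\Diamond^{k+1}(O_{g'}\wedge O_i)$.

There are polynomially many masks, and all the patterns above have polynomial size. Only the $S_g$ and $\gamma_f$ depend on $f$.

A node $w$ is *clean* if two conditions hold. First, $w$ satisfies no mask. Second, for every bit $(Z,O,A)$, each node that is reached from $w$ by $1$ to $k+1$ edges labeled $e$ and satisfies $A$ also satisfies $Z$ or $O$.

**Lemma 3.5**

1. *$\mathit{All}\models\gamma_f$ for every $f$.*
2. *Given a clean node $w$ that satisfies $\mathit{Pub}$, one can compute in polynomial time an assignment $x(w)$ such that, for every $f$, the node $w$ satisfies $\gamma_f$ iff $f(x(w))=1$.*

*In particular, $\gamma_f$ can be decided at any clean node with at most one oracle call.*

PROOF. By induction on gates, $D_g\models S_g$. This gives (1).

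A second induction shows that if $g$ is true under $x$, then $V_g(\lambda_x)\models\Diamond S_g$. At a leaf, $\lambda_x$ contains the required test. At an AND gate, both children are true. At an OR gate, take the conjunct that applies $V$ to a true child, and use $D\models S$ for the other child.

For (2), call a node a *live leaf* if it is reached from $w$ by $k+1$ edges labeled $e$ and satisfies $O_g$ for some leaf $g$. A match of $\mathit{Pub}$ provides a live leaf satisfying all the $A_i$. Since $w$ is clean, this node satisfies $Z_i$ or $O_i$ for each $i$. By (M3), exactly one of $Z_i,O_i$ holds at some live leaf. Set $x_i=0$ or $x_i=1$ accordingly, and let $x(w)=x$.

Every live leaf that satisfies all the $A_i$ then satisfies $\lambda_x$. Hence $w$ satisfies $V_{g_0}(\lambda_x)$, and $f(x)=1$ implies that $w$ satisfies $\gamma_f$.

Conversely, take a match of $\Diamond S_{g_0}$ at $w$, and let $y_g$ be the node at which it matches $S_g$. Each $y_g$ satisfies $A_g$, hence $Z_g$ or $O_g$. We show by induction that if $y_g$ satisfies $O_g$, then $g$ is true under $x$.

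- If $g$ is a leaf, then $y_g$ is a live leaf passing the test for the literal on $g$. So this literal is true.
- If $g$ is an AND gate, (M2) excludes $Z$ at the nodes of both children. Both therefore satisfy $O$.
- If $g$ is an OR gate, (M2) excludes $Z$ at the node of at least one child. That node satisfies $O$.

By (M1), $y_{g_0}$ satisfies $O_{g_0}$. Thus $f(x)=1$. ▫

Let $I_x$ be the canonical model of $V_{g_0}(\lambda_x)$. We call it *faithful* if the following holds for every bit $(Z,O,A)$, with $t$ its level. A node $t$ edges labeled $e$ below the root satisfies $Z$ only if $V_{g_0}(\lambda_x)$ explicitly places $Z$ there, and likewise for $O$.

**Lemma 3.6** *If $I_x$ is faithful, then its root $w$ satisfies $\mathit{Pub}$ and none of (M1)–(M3). If $w$ is also clean, then $x(w)=x$.*

PROOF. The root satisfies $\mathit{Pub}$ because $\lambda_x\models\bigwedge_iA_i$. No node of level 1 carries $Z_{g_0}$. A node carrying $O_g$ has no child carrying $Z_{g'}$ or $Z_{g''}$ if $g$ is an AND gate, and it has such a child for only one of $g',g''$ if $g$ is an OR gate. Finally, the variable bits at the live leaves are exactly those of $\lambda_x$. ▫

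The pattern $\gamma_f$ alone is not enough, because a learner can probe it at nodes that are not clean. In the next two sections we place it inside a query whose answers do not depend on its value at those nodes, except where $\mathit{All}$ holds.

## 4. PATTERNS WITH AN ARBITRARY PATH ATOM

Let $L$ be a regular language over $\Sigma$, and fix distinct words $u_0,u_1\in L$. One of them may be empty. We use auxiliary edge labels $e$, $r$, $s$ and $d_\beta$, where $\beta$ ranges over the gates and variables. We also use node labels $E$ and $P_1,P_2,\dots$

### 4.1 Building the bits

The learner may realize $L$ by words other than $u_0$ and $u_1$, so we need to detect this. For a finite nonempty set $F\subseteq\Sigma^*$, let $\mathit{Pref}(F)$ be the set of prefixes of its words. Define the finite set of patterns

$$\mathit{Esc}(F)=\{\langle u\rangle E\mid u\in \mathit{Pref}(F)\setminus F\}\ \cup\ \{\langle uc\rangle\top\mid u\in \mathit{Pref}(F),\ c\in\Sigma,\ uc\notin \mathit{Pref}(F)\}.$$

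**Lemma 4.1**

1. *If a path from $y$ to a node labeled $E$ spells a word of $\Sigma^*\setminus F$, then $y$ satisfies a pattern of $\mathit{Esc}(F)$.*
2. *Suppose that the $\Sigma$-edges reachable from $y$ along $\Sigma$-edges form one simple path, that this path spells a word of $F$, and that only its last node is labeled $E$. Then $y$ satisfies no pattern of $\mathit{Esc}(F)$.*

PROOF. For (1), either the word lies in $\mathit{Pref}(F)\setminus F$, or it has a shortest prefix $uc$ outside $\mathit{Pref}(F)$. For (2), all words spelled from $y$ lie in $\mathit{Pref}(F)$, and the only one leading to $E$ lies in $F$. ▫

We take the bits

$$Z_\beta=\langle d_\beta\rangle\langle u_0\rangle E,\qquad O_\beta=\langle d_\beta\rangle\langle u_1\rangle E,\qquad A_\beta=\langle d_\beta\rangle\langle L\rangle E.$$

In this section we add one more family of masks:

- **(M4)** $\Diamond^t\langle d_\beta\rangle\eta$, for $1\le t\le k+1$, every $\beta$, and every $\eta\in \mathit{Esc}(\{u_0,u_1\})$.

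By Lemma 4.1(1), a node that satisfies no mask is clean.

In $I_x$, each edge $d_\beta$ leads to a single path, which spells $u_0$ or $u_1$ and ends in $E$. Since $u_0\ne u_1$, the tree $I_x$ is faithful. By Lemmas 3.6 and 4.1(2), its root satisfies no mask. By Lemma 3.5, its root therefore satisfies $\gamma_f$ iff $f(x)=1$.

### 4.2 Hiding the formula

Let $\kappa_1,\dots,\kappa_H$ list the patterns

$$\eta\wedge\langle u_0\rangle\mu\qquad(\eta\in \mathit{Esc}(\{u_0\}),\ \mu\text{ a mask}).$$

We first express their union by a single pattern $M$, at nodes equipped with a suitable frame. Let

$$\mathit{Link}_j=\langle s\rangle^-\big(P_j\wedge\langle s\rangle^-\kappa_j\big),\qquad M=\langle s\rangle\langle s\rangle\bigwedge_j \mathit{Link}_j,$$

$$\mathit{Frame}=\bigwedge_j\ \langle s\rangle\Big(P_j\wedge\langle s\rangle\bigwedge_{i\ne j}\mathit{Link}_i\Big).$$

**Lemma 4.2**

1. *$\mathit{Frame}\wedge\kappa_j\models M$ for every $j$.*
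2. *Suppose that the component of $y$ formed by the $s$-edges, together with its labels $P_j$, is that of the canonical model of $\mathit{Frame}$ attached at $y$. If $y$ satisfies $M$, then $y$ satisfies some $\kappa_j$.*

PROOF. The $j$-th conjunct of $\mathit{Frame}$ gives a path $y\to y'_j\to y''_j$ of $s$-edges, where $y'_j$ is labeled $P_j$ and $y''_j$ satisfies every $\mathit{Link}_i$ with $i\neq j$. If $y$ satisfies $\kappa_j$, then walking this path backward shows that $y''_j$ also satisfies $\mathit{Link}_j$. This proves (1).

For (2), a match of $M$ must use some $y''_j$, which must satisfy $\mathit{Link}_j$. The only $s$-predecessor of $y''_j$ labeled $P_j$ is $y'_j$, whose only $s$-predecessor is $y$. ▫

Write $\bigcirc\varphi$ for $\langle r\rangle\langle r\rangle^-\varphi$. Call two nodes *neighbors* if they have a common $r$-successor. Thus $\bigcirc\varphi$ says that some neighbor satisfies $\varphi$. Note that a node with a neighbor is its own neighbor. Define

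$$\mathit{Base}=\mathit{Frame}\wedge\langle L\rangle(E\wedge \mathit{All}),\qquad \Psi_f=\mathit{Base}\wedge\langle u_0\rangle\gamma_f,$$

$$\Psi_0=\mathit{Frame}\wedge\langle u_0\rangle(E\wedge \mathit{All}),\qquad q_f=\Psi_0\wedge\bigcirc\big(\Psi_f\wedge\bigcirc M\big).$$

Since $u_0\in L$ and $\mathit{All}\models\gamma_f$, we have $\Psi_0\models\Psi_f$. The patterns $\Psi_0$, $\mathit{Base}$ and $M$ do not depend on $f$.

**Lemma 4.3** *Over the auxiliary labels, the queries $q_f$ satisfy both conditions of Definition 3.3.*

PROOF. *Answers.* Let $(G,\nu)$ be any example. If $\nu$ does not satisfy $\Psi_0$, answer no.

If $\nu$ satisfies $\Psi_0$ and $\bigcirc M$, answer yes. This is correct because $\nu$ is then its own neighbor and satisfies $\Psi_f\wedge\bigcirc M$.

In the remaining case, no neighbor of $\nu$ satisfies $M$. It suffices to decide $\langle u_0\rangle\gamma_f$ at each neighbor $v$ that satisfies $\mathit{Base}\wedge\bigcirc M$. If $v$ satisfies $\langle u_0\rangle \mathit{All}$, then it satisfies $\langle u_0\rangle\gamma_f$.

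Otherwise, the path that witnesses $\langle L\rangle(E\wedge \mathit{All})$ at $v$ spells a word other than $u_0$. By Lemma 4.1(1), $v$ satisfies some $\eta\in \mathit{Esc}(\{u_0\})$. Since $v$ satisfies $\mathit{Frame}$ but not $M$, Lemma 4.2(1) shows that it satisfies no $\kappa_j$. Hence no node reached from $v$ by $u_0$ satisfies a mask. All these nodes are clean, and Lemma 3.5 decides $\gamma_f$ at each of them.

*Examples.* The graph $G_x$ starts from five nodes:

$$\nu_x\ \xrightarrow{\,r\,}\ \bullet\ \xleftarrow{\,r\,}\ v\ \xrightarrow{\,r\,}\ \bullet\ \xleftarrow{\,r\,}\ p.$$

Attach the canonical model of $\Psi_0$ at $\nu_x$, and that of $M$ at $p$. At $v$, attach the canonical model of

$$\mathit{Frame}\wedge\langle u_1\rangle(E\wedge \mathit{All})\wedge\langle u_0\rangle V_{g_0}(\lambda_x).$$

Let $w$ be the end of the path created for $\langle u_0\rangle$, so that $w$ is the root of a copy of $I_x$.

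By Lemma 4.1(2), $\nu_x$ satisfies no pattern of $\mathit{Esc}(\{u_0\})$, hence no $\kappa_j$. By Lemma 4.2(2), it does not satisfy $M$.

The nodes reached from $v$ by $u_0$ are $w$ and possibly one inner node of the path spelling $u_1$. Such an inner node has no outgoing $e$-edge, so it satisfies neither $\gamma_f$ nor a mask. Since $u_0\neq u_1$, the node $w$ is not the root of the model of $\mathit{All}$, and its outgoing $e$-edges are exactly those of $I_x$. Thus $w$ satisfies no mask. It follows that $v$ satisfies no $\kappa_j$, and so it does not satisfy $M$.

The neighbors of $\nu_x$ are $\nu_x$ and $v$. The first fails $\bigcirc M$, while the second satisfies $\mathit{Base}\wedge\bigcirc M$ through $p$. Therefore $q_f$ selects $\nu_x$ iff $w$ satisfies $\gamma_f$, that is, iff $f(x)=1$. ▫

### 4.3 Learnability results

**Theorem 4.4** *Let $|\Sigma|\ge2$, and let $L\subseteq\Sigma^*$ be a regular language with at least two words. Then $\mathrm{TP}(\{L\})$ encodes formulas. Hence, if it is predictable with membership queries, so are Boolean formulas.*

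PROOF. It remains to remove the auxiliary labels from Lemma 4.3. Let $a\ne b$ be labels of $\Sigma$, which may occur in $L$. In $G_x$, every path of $\Sigma$-edges has length at most $\ell=\max(|u_0|,|u_1|)+1$.

Choose distinct *code words* over $\{a,b\}$, all of the same length and all beginning with $ba^\ell$. We take one word $z_P$ for each node label $P$, and two words $z_R,z'_R$ for each auxiliary edge label $R$. Translate a pattern $\varphi$ into a pattern $\varphi^\circ\in\mathrm{TP}(\{L\})$ by the substitutions

$$P\mapsto\langle z_P\rangle^-\top,\qquad \langle R\rangle\mapsto\langle z_R\rangle^-\langle z'_R\rangle,\qquad \langle R\rangle^-\mapsto\langle z'_R\rangle^-\langle z_R\rangle.$$

The queries $q_f^\circ$ have polynomial size.

*Answers.* Given a graph $G$ over $\Sigma$, form $\mathit{dec}(G)$ as follows. Put the label $P$ on the end of every path spelling $z_P$. Add an $R$-edge from $y$ to $y'$ whenever some node reaches $y$ by $z_R$ and $y'$ by $z'_R$. By induction on $\varphi$, a node satisfies $\varphi^\circ$ in $G$ iff it satisfies $\varphi$ in $\mathit{dec}(G)$. So we apply Lemma 4.3 to $\mathit{dec}(G)$.

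*Examples.* Obtain $G_x^\circ$ from $G_x$ by two replacements. Each label $P$ on a node $y$ becomes a new path spelling $z_P$ and ending in $y$. Each $R$-edge from $y$ to $y'$ becomes a new node with two new paths, one spelling $z_R$ to $y$ and one spelling $z'_R$ to $y'$. No new edge leaves an old node.

We claim that the inserted paths are the only paths spelling code words. A path starting at an old node has length at most $\ell$, which is too short. A path starting $\delta\ge1$ edges along an inserted path can be long enough only if $\delta\le\ell$. In that case it begins with $a$, whereas code words begin with $b$.

Consequently, $\mathit{dec}(G_x^\circ)$ consists of $G_x$ and of new nodes, which touch no auxiliary edge and cannot be reached from old nodes along $\Sigma$-edges. The query $q_f$ follows $\Sigma$-edges only forward, so its matches at $\nu_x$ stay inside $G_x$. Hence $q_f^\circ$ selects $\nu_x$ in $G_x^\circ$ iff $f(x)=1$.

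The last sentence of the theorem follows from Lemma 3.4. ▫

**Corollary 4.5** *Let $|\Sigma|\ge2$, and let $\mathcal L$ be a finite set of nonempty regular languages over $\Sigma$.*

1. *If every language of $\mathcal L$ consists of one word, then $\mathrm{TP}(\mathcal L)$ is exactly learnable, even from membership queries alone.*
2. *Otherwise, under any assumption of Theorem 3.2, $\mathrm{TP}(\mathcal L)$ is neither exactly learnable nor predictable with membership queries.*

PROOF. In case (1), replace each atom by its word, which increases the size by a constant factor. The result is either $\top$, which one question about an isolated node detects, or a monadic tree-shaped conjunctive query. Over a fixed schema, such queries are exactly learnable in polynomial time from membership queries [14]. Case (2) follows from Theorems 4.4 and 3.2. ▫

The learner in Theorem 4.4 has little left to discover. It may be told $L$ and every part of $q_f$ except the literals on the leaves of $f$. Moreover, the graphs $G_x^\circ$ are trees when orientation is ignored, while the learner may ask about arbitrary graphs.

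## 5. FORWARD PATTERNS WITH TRANSITIVE CLOSURE

Section 4 uses backward steps to make a query overlap with itself. We now show that one transitive closure can do the same. Let $e=a$, so that $\Diamond=\langle a\rangle$, and write $\Diamond^+=\langle a^+\rangle$. We use node labels $W$, $C$ and $E_\beta$, and the bits

$$Z_\beta=\Diamond E_\beta,\qquad O_\beta=\Diamond\Diamond^+E_\beta,\qquad A_\beta=\Diamond^+E_\beta.$$

Let $\mu_1,\dots,\mu_h$ be the masks (M1)–(M3). Since $A_\beta$ always implies $Z_\beta$ or $O_\beta$, a node that satisfies no mask is clean.

The tree $I_x$ is faithful. Indeed, let $\beta$ have level $t$. A node labeled $E_\beta$ has exactly one ancestor at depth $t$, namely the node on which the bit was placed. It lies one edge below that node for $Z_\beta$, and two edges below it for $O_\beta$.

### 5.1 Hiding the formula

Let $T=W\wedge \mathit{All}\wedge\bigwedge_i\mu_i$. This pattern implies $W\wedge\gamma_f$ and every $W\wedge\mu_i$.

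Let $\mathit{Comb}$ be the forward pattern that requires an $a$-path $c_0,c_1,\dots,c_{2h+1}$ from the current node $c_0$, such that $c_0$ is labeled $C$ and every $c_p$ with $p\ne h+1$ satisfies $T$. We call these nodes the *teeth*, and we call $c_{h+1}$ the *hole*.

Let $N=3h+2$. For a pattern or a set of nodes $\Gamma$, define

$$Q[\Gamma]=\Diamond^+\Big(\bigwedge_{i=1}^h\Diamond^{N-i}(W\wedge\mu_i)\ \wedge\ \Diamond^h\big(\Diamond^{N-h}\Gamma\wedge\Diamond^+\mathit{Comb}\big)\Big).$$

Our goal queries are $q_f=Q[W\wedge\gamma_f]$.

**Lemma 5.1** *In any graph, let $\Gamma$ be a set of nodes containing all those that satisfy $T$. Let $\Gamma'$ consist of the nodes of $\Gamma$ that satisfy $T$ or satisfy none of the patterns $W\wedge\mu_i$. Then $Q[\Gamma]$ and $Q[\Gamma']$ select the same nodes.*

PROOF. One inclusion holds because $\Gamma'\subseteq\Gamma$. For the other, take a match of $Q[\Gamma]$, and let $y_0$ be the node reached by its first step $\Diamond^+$. Let $1+\sigma$, with $\sigma\geq0$, be the length of the path chosen for the step $\Diamond^+$ in front of $\mathit{Comb}$.

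The match contains a path $y_0,y_1,\dots$ running through the comb, with $c_p=y_{h+1+\sigma+p}$. It also contains a node $w\in\Gamma$ reached from $y_h$ in $N-h$ steps.

For $0\le j\le\sigma$, consider starting the match at $y_j$ instead of $y_0$. The node $y_{j+h}$ still satisfies $\Diamond^+\mathit{Comb}$. What remains is to meet $h+1$ requirements. Requirement $0$ asks for a node of $\Gamma'$ that is $N-h$ steps from $y_{j+h}$. For $i\ge1$, requirement $i$ asks for a node satisfying $W\wedge\mu_i$ that is $N-i$ steps from $y_j$.

Along our path, requirement $i$ falls on $y_{j+N-i}$. This is the node $c_p$ with

$$p=2h+1-(\sigma-j)-i,$$

whenever $0\le p\le 2h+1$. A tooth meets any requirement that falls on it. There are three cases.

- If $\sigma>h$, take $j=\sigma-h-1$. Then $p=h-i$, so every requirement falls on a tooth.
- If $\sigma<h$, keep the original match, but replace $w$ by the tooth $c_{2h+1-\sigma}$.
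- If $\sigma=h$ and $w\in\Gamma'$, there is nothing to change. If $\sigma=h$ and $w\notin\Gamma'$, then $w$ satisfies $W\wedge\mu_j$ for some $1\le j\le h$. Start at $y_j$. Now $p=h+1+j-i$, so every requirement other than $j$ falls on a tooth. Requirement $j$ is met by $w$, which is reached from $y_j$ in $(h-j)+(N-h)=N-j$ steps.

In each case we obtain a match of $Q[\Gamma']$. ▫

### 5.2 Learnability results

**Theorem 5.2** *Over the alphabet $\{a,b\}$, the forward patterns of $\mathrm{TP}(\{a^+\})$ encode formulas. Hence, under any assumption of Theorem 3.2, they are neither exactly learnable nor predictable with membership queries. The same holds with $a^*$ in place of $a^+$.*

PROOF. We first argue with the auxiliary node labels.

*Answers.* Let $\Gamma$ be the set of nodes satisfying $W\wedge\gamma_f$. The set $\Gamma'$ of Lemma 5.1 consists of the nodes satisfying $T$ and the clean nodes satisfying $W\wedge\gamma_f$. Compute it by Lemma 3.5, and evaluate $Q[\Gamma']$.

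*Examples.* Take an $a$-path $\nu_x,y_0,\dots,y_{4h+2}$ and put $c_p=y_{2h+1+p}$, so that the hole is $y_N$. Label $c_0$ with $C$, and attach the canonical model of $T$ at every tooth. From $y_h$, add a separate path of length $N-h$ to a new node $w$. Label $w$ with $W$ and attach $I_x$ there. This is $G_x$. By Lemmas 3.5 and 3.6, $w$ satisfies no mask, and it satisfies $\gamma_f$ iff $f(x)=1$.

If $f(x)=1$, there is a match starting at $y_0$. It uses $w$ for $W\wedge\gamma_f$ and the tooth $c_{h+1-i}$ for $W\wedge\mu_i$.

Conversely, $c_0$ is the only node labeled $C$, so every match starts at some $y_j$ with $0\le j\le h$. The only node labeled $W$ that is $N$ steps from $y_0$ is $w$. If $j\ge1$, the match needs $\mu_j$ at $w$, which fails. If $j=0$, it needs $\gamma_f$ at $w$, so $f(x)=1$.

*Removing the node labels.* Number them $P_1,P_2,\dots$, and let $B$ exceed the height of every $G_x$. Replace $P_i$ by the forward pattern

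$$\Diamond^B\langle b\rangle\top\ \wedge\ \Diamond^{(i+1)B}\langle b\rangle\top.$$

To answer a membership query, label the given graph according to these patterns and proceed as above.

In $G_x$, replace each label by the canonical model of its pattern. A new node reaches at most one source of a $b$-edge, so it satisfies none of the replacement patterns. From an old node, the sources of $b$-edges lie at distances $\delta+nB$, where $\delta<B$ is the distance to the node at which the corresponding path was attached. Hence an old node satisfies the $i$-th replacement pattern iff it carried $P_i$.

The net effect is thus to add unlabeled hanging paths to $G_x$. Every leaf of the pattern $q_f$ carries a node label, so no match uses these paths.

Finally, $\langle a^+\rangle$ can be written as $\langle a\rangle\langle a^*\rangle$. ▫

**Corollary 5.3** *Under any assumption of Theorem 3.2, Boolean XPath tree patterns with child, descendant, wildcard and filters are neither exactly learnable nor predictable with membership queries. This holds for documents with two element names.*

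PROOF. In the proof of Theorem 5.2, read $\Diamond$ as a child step to a wildcard, $\Diamond^+$ as a descendant step to a wildcard, and $\langle b\rangle\top$ as the test for the element name $b$. In the examples, drop the $b$-edges, name their sources $b$, and give all other nodes the second name. The examples are then documents, and membership queries on documents are answered by the same procedure. ▫

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that, under standard cryptographic assumptions, interactive learning does not extend from conjunctive queries to joins of path queries. Over at least two labels, any regular atom with two words makes tree patterns as hard as Boolean formulas. One transitive closure does so even when all navigation is forward.

Three questions remain open here. First, Theorem 5.2 treats only $a^+$ and $a^*$, and we have not classified all atoms for forward patterns. Second, our bounds concern hypotheses that can be evaluated in polynomial time. They do not cover equivalence queries on arbitrary cyclic patterns, whose evaluation is NP-hard. Third, our constructions rely on every example committing to a concrete word for each occurrence of $L$. It would be interesting to know whether learnability returns when the user can say if *all* instances of a proposed pattern are answers.
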